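# A short proof for optimal non-datapath caching via network flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-datapath cache may serve a missed request without storing the item. Lyons, Rangaswami and Xie proved that an off-line policy maximizing the number of hits minus $\alpha$ times the number of writes can be found in time $O(w(qT+T\log T))$. Here $\alpha\ge 0$ is the write cost, $w$ is the cache size, and there are $T$ requests to $q$ unit-size items. We give a short proof of their theorem, with the stronger bound $O(wT\log T)$. Working in a sparse network of a known type, we replace their correspondence between paths and cache histories by two inequalities. The only outside result we use is Dijkstra's algorithm.

*Keywords:* Offline cache management; Non-datapath caching; Minimum cost flow; Write cost

## 1. Introduction

Flash memory wears out as it is written. When it serves as a cache for slower storage, it can therefore pay to leave a requested item uncached. A cache with this option is called a *non-datapath cache*.

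Lyons, Rangaswami and Xie [9] formalized the resulting trade-off as the Off-line Non-Datapath Cache Management Problem. A cache has $w$ spaces, each able to hold one item and all initially empty. The request sequence $\mathcal R=\langle\sigma_1,\dots,\sigma_T\rangle$, drawn from a set $\Sigma$ of $q$ items, is given in advance. Request $t$ is a *hit* if $\sigma_t$ is in the cache when it arrives, and a *miss* otherwise. On a miss, a policy either leaves the cache unchanged or *writes* $\sigma_t$ into one space, evicting whatever was there. For a write cost $\alpha\ge0$, the utility of a policy $A$ is

$$\mathscr U(A)=(\text{number of hits})-\alpha\cdot(\text{number of writes}).$$

A policy is *optimal* if it attains the largest possible utility, denoted ${}_{\mathrm m}\mathrm{OPT}(\alpha,w,\mathcal R)$.

The main theorem of [9] states that an optimal policy can be computed in time $O(w(qT+T\log T))$. We prove it in the following form.

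**Theorem 1.1** *(Main Theorem). For every cache size $w\ge1$, write cost $\alpha\ge 0$ and sequence of $T\ge2$ requests to $q$ items, an optimal non-datapath caching policy can be computed in time $O(wT\log T)$, and hence in time $O(w(qT+T\log T))$.*

**Our approach.** We send $w$ units of flow forward in time through a network in which a write costs $\alpha$ and a hit costs $-1$. A policy gives a flow, because each cache space traces a path. In the other direction we make no attempt to recover paths. We read from the flow only which items to keep until their next request. At most $w$ items are kept at once, because only $w$ units cross any moment in time. Every write needed to keep them has been paid for, because flow is conserved.

The resulting policy may do better than the flow suggests, which does no harm. Settling for this inequality is what shortens the proof. The argument in [9] decomposes flows into paths, puts policies into a normal form, and sets up a one-to-one correspondence by an induction on $T$ with a case analysis. It then converts time-dependent edge weights back to utility, and it uses Fibonacci heaps to handle $O(qT)$ edges. None of these steps is needed here.

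**Related work.** The ingredients of our network are known. Chrobak, Karloff, Payne and Vishwanathan [4] solved the off-line $k$-server problem with one unit of flow per server. Lemma 4.1 uses this idea, as does [9]. Flows along a time line, with an extra edge for each interval, come from interval scheduling: see Arkin and Silverberg [1], and Carlisle and Lloyd [3], who find a heaviest $k$-colorable subset of $n$ intervals in time $O(kn\log n)$. In caching, the *FOO* method of Berger, Beckmann and Harchol-Balter [2] has one edge for each interval between consecutive requests to an item, and reads its decisions from those edges. Mandarapu and Kunkunuru [10] use such a network with unequal miss costs. These time-line models price each interval separately, whereas in our problem a single write pays for a whole run of consecutive intervals.

The closest earlier construction is *CHOPT*, by Zhang, Karimi, Ahmad and Vigfusson [12], which computes latency-optimal placements in tiered memory. It charges for moving an item into the cache by giving each request a second vertex off the time line. Our network should be regarded as an acyclic version of theirs, with costs chosen for $\mathscr U$. (We describe *CHOPT* from memory, and our step-by-step comparison is with [9], the only published proof of the theorem that we know.) What this note contributes is the short correctness argument of Section 4 and the resulting time bound for the problem of [9].

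### 1.1. Remarks on the model

As in [9], an arithmetic operation on costs takes constant time. We identify $\Sigma$ with $\{1,\dots,q\}$, where $q\le T$; sorting the requests achieves this in time $O(T\log T)$.

Since only missed items are written, a policy never holds an item in two spaces. Flows need not respect this. In the network of [9] for $\langle a,b,a\rangle$, the paths

$$\mathbf s\to(a,1)\to(b,2)\to\mathbf t\qquad\text{and}\qquad \mathbf s\to(b,2)\to(a,3)\to\mathbf t$$

are edge-disjoint, yet both store $b$ at time $2$. An exact correspondence must exclude such flows. Our Lemma 4.2 applies to every integral flow, so there is nothing to exclude.

## 2. Background on flow networks and algorithms

### 2.1. Flow networks

We consider directed graphs on the vertices $0,1,\dots,n$, with source $0$ and sink $n$. Each edge $e$ has a real cost $a(e)$ and a capacity $c(e)\in\{1,\infty\}$. A *flow of value $w$* assigns to each edge a number $f(e)$ with $0\le f(e)\le c(e)$, so that the net outflow is $w$ at the source, $-w$ at the sink and $0$ elsewhere. Its cost is $\mathcal C(f)=\sum_e a(e)f(e)$.

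The *residual graph* $G_f$ has, for each edge $e=(i,j)$, an arc $(i,j)$ of cost $a(e)$ if $f(e)<c(e)$, and an arc $(j,i)$ of cost $-a(e)$ if $f(e)>0$.

### 2.2. Successive shortest paths

Suppose a graph has $m$ arcs of non-negative length, and all its $N\ge2$ vertices are reachable from the source. Then Dijkstra's algorithm with a binary heap finds all distances from the source, and a shortest path tree, in time $O(m\log N)$ [5,6].

The next statement is a special case of the standard algorithm of Edmonds and Karp [7] and Tomizawa [11]; see also [8]. That algorithm is quoted without proof in [9]. We include the usual proof to keep this note self-contained.

**Theorem 2.1.** *Suppose a network has $m$ edges, every edge $(i,j)$ satisfies $i<j$ and $a(i,j)\ge-1$, and $(i,i+1)$ is an edge of infinite capacity for each $i<n$, where $n\ge 2$. For any integer $w\ge1$, an integral flow of value $w$ and minimum cost can be found in time $O(wm\log n)$.*

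**Proof.** We maintain an integral flow $f$ and numbers $\pi(i)$ such that every arc of $G_f$ has non-negative *reduced cost* $\bar a(i,j)=a(i,j)+\pi(i)-\pi(j)$. Initially, $f=0$ and $\pi(i)=-i$ will do.

Repeat the following $w$ times. Use Dijkstra's algorithm to find the distances $d(i)$ from the source in $G_f$ under $\bar a$, and a shortest path $P$ to the sink. The edges $(i,i+1)$ make all distances finite. Add $d$ to $\pi$. By the triangle inequality the reduced costs stay non-negative, and they become zero along $P$. Now send one unit along $P$, raising $f$ for its forward arcs and lowering $f$ for its backward arcs. The value of $f$ grows by one. Any new residual arc is the reverse of an arc of $P$, and so has reduced cost zero.

Let $f$ be the final flow and $g$ any flow of value $w$. Replacing $a$ by $\bar a$ adds $w(\pi(0)-\pi(n))$ to the cost of each, so

$$\mathcal C(g)-\mathcal C(f)=\sum_e\bar a(e)\bigl(g(e)-f(e)\bigr).$$

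If $g(e)>f(e)$, then $e$ is in $G_f$ and $\bar a(e)\ge0$. If $g(e)<f(e)$, then its reverse is in $G_f$ and $\bar a(e)\le0$. Every term is therefore non-negative. □

## 3. Network construction

Let $\mathrm{next}(t)$ be the first time after $t$ at which $\sigma_t$ is requested again, if there is one. The network $G$ is defined as follows.

- **Vertices.** In order, they are $v_0,r_1,v_1,r_2,\dots,r_T,v_T$. The source is $v_0$ and the sink is $v_T$. Think of $r_t$ as a space holding $\sigma_t$ at request $t$, and of $v_t$ as the pool of spaces that may be overwritten after request $t$.
- **Edges.** For each $t=1,\dots,T$ there is
  - an *idle edge* $(v_{t-1},v_t)$ of cost $0$;
  - a *write edge* $(v_{t-1},r_t)$ of cost $\alpha$;
  - a *release edge* $(r_t,v_t)$ of cost $0$;
  - a *hit edge* $(r_t,r_{\mathrm{next}(t)})$ of cost $-1$, if $\mathrm{next}(t)$ exists.
- **Capacities.** Hit edges have capacity $1$. All other edges have infinite capacity.

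```
       +--------- -1 ----------+
       |                       |
       r1          r2          r3
   α /    \    α /    \    α /    \
   /        \  /        \  /        \
 v0 -------- v1 -------- v2 -------- v3
```

**Fig. 1.** The network for $\langle a,b,a\rangle$. Edges point from left to right, and unlabeled edges have cost $0$.

**Lemma 3.1.** *An integral flow of value $w$ and minimum cost in $G$ can be found in time $O(wT\log T)$.*

**Proof.** One backward scan of $\mathcal R$ computes $\mathrm{next}$ and builds $G$, which has $2T+1$ vertices and at most $4T$ edges. Every edge points forward and costs at least $-1$, and consecutive vertices are joined by write or release edges. So Theorem 2.1 applies. □

## 4. Proof of the main theorem

We first turn policies into flows, and then flows into policies.

**Lemma 4.1.** *For every policy $A$ there is a flow $g$ of value $w$ in $G$ with $\mathcal C(g)=-\mathscr U(A)$.*

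**Proof.** Fix a cache space $B$. We trace a path from $v_0$ to $v_T$ that visits $r_t$ at exactly those times $t$ when $B$ is written or serves a hit.

If $B$ is written at time $t$, go to $v_{t-1}$ along release and idle edges and take the write edge. If $B$ serves a hit at time $t$, let $s$ be the last earlier time at which it was written or served a hit. Then $B$ has held $\sigma_s=\sigma_t$ ever since, and a request for this item between $s$ and $t$ would have been a hit on $B$. Hence $t=\mathrm{next}(s)$, and we take the hit edge $(r_s,r_t)$. Finally, go to $v_T$ along release and idle edges.

This path costs $\alpha$ for each write to $B$ and $-1$ for each hit on $B$. Let $g$ send one unit along the path of each of the $w$ spaces. A hit is served by only one space, so each hit edge carries at most one unit. □

**Lemma 4.2.** *From any integral flow $f$ of value $w$ in $G$ one can compute, in time $O(wT)$, a policy $A$ with $\mathscr U(A)\ge-\mathcal C(f)$.*

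**Proof.** Call a hit edge *used* if it carries flow. For $0\le t\le T$, define the set of items to be kept after request $t$ by

$$K_t=\{\sigma_i : (r_i,r_j)\text{ is a used hit edge with } i\le t<j\}.$$

Then $K_0=\emptyset$, and the following hold for $t\ge1$.

1. $|K_t|\le w$. Indeed, no edge enters the initial segment $\{v_0,r_1,\dots,v_{t-1},r_t\}$, so exactly $w$ units leave it. Each edge in the definition of $K_t$ carries one of them.
2. $\sigma_t\in K_{t-1}$ if and only if a used hit edge enters $r_t$, and $\sigma_t\in K_t$ if and only if one leaves $r_t$. On all other items, $K_{t-1}$ and $K_t$ agree. This holds because hit edges join consecutive requests to the same item.

The policy $A$ is this: *on a miss at time $t$, write $\sigma_t$ if and only if $\sigma_t\in K_t$, using a space that holds no item of $K_t$.* Such a space exists by (1), since $\sigma_t$ belongs to $K_t$ and is not yet cached. By (2), the only item that can join the kept set at time $t$ is $\sigma_t$, so the cache contains $K_t$ after every request $t$. Each request takes $O(w)$ time: update one entry of a bit array for $K_t$, and scan the spaces.

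If a used hit edge enters $r_t$, then $\sigma_t\in K_{t-1}$, so request $t$ is a hit. Distinct hit edges enter distinct vertices. Thus the number of hits is at least the total flow on hit edges.

If $A$ writes at time $t$, then a used hit edge leaves $r_t$. None enters $r_t$, since request $t$ is a miss. By conservation, the write edge into $r_t$ carries at least one unit. Thus the number of writes is at most the total flow on write edges.

Since $\alpha\ge0$, these two bounds give $\mathscr U(A)\ge-\mathcal C(f)$. □

To finish, compute a minimum cost integral flow $f$ by Lemma 3.1, and convert it into a policy $A^*$ by Lemma 4.2. This takes time $O(wT\log T)$. For any policy $A$, with $g$ its flow from Lemma 4.1,

$$\mathscr U(A^*)\ \ge\ -\mathcal C(f)\ \ge\ -\mathcal C(g)\ =\ \mathscr U(A).$$

Hence $A^*$ is optimal, and ${}_{\mathrm m}\mathrm{OPT}(\alpha,w,\mathcal R)=-\mathcal C(f)$. This proves Theorem 1.1. □
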